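# Certifying Goal-Reaching Geometry around Corners: Sharp Limits for Smooth Reachability Critics in Planar Mazes

Claude

*Autonomous unpublished manuscript*

## Abstract

Yamada, Pence and Singh (2026) constrain a goal-conditioned critic through the set reachable in time $\tau$. They bound its value error by a constraint residual plus a curvature term proportional to $\tau$. We determine how small this bound can be, over all critics meeting its hypotheses, for a point agent in a planar polygonal maze. With isotropic speed, in a loop-free maze not wholly visible from the goal, the optimum is $(1+o(1))\,\Theta^2/(4\log^2(1/\tau))$, where $\Theta$ is the widest shadow cast by a corner. With isotropic speed and a loop, it does not tend to zero. For loop-free mazes and polygonal velocity sets in general position, it has order $\tau^{1/(j+1)}$ whenever $j\ge1$, where $j$ is the most vertices of the velocity set crossed in one turn. The logarithmic law also governs the uniform residual of accurate $C^1$ critics when the boundary condition is enforced on a thin band.

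## 1 Introduction

Quasimetric methods for goal-conditioned reinforcement learning recover long-range costs from local constraints. QRL (Wang et al., 2023) constrains observed transitions, and EikQRL (Giammarino & Qureshi, 2026) constrains the norm of the critic's gradient. ReQRL (Yamada et al., 2026) constrains that gradient against the motions available over a horizon $\tau$, and adds a condition at the walls.

The theory behind ReQRL is a conditional guarantee. At unit speed, a critic with residual $\epsilon$ and $L$-Lipschitz gradient has relative error at most $\epsilon+L\tau/2$, up to its error near the goal. This suggests first-order accuracy in $\tau$. However, $\epsilon$ and $L$ cannot be chosen independently, because the true cost is singular wherever shortest paths bend around a corner.

**This paper.** *How strong can the guarantee become when the critic is chosen as well as possible?* We answer this for a point agent in a planar polygonal maze. Rounding off the singularity approximates the cost cheaply, but it violates the constraint. With isotropic speed, a smooth critic that respects the constraint must spread the turn along a spiral spanning exponentially different length scales.

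There are three contributions. **(a)** For isotropic speed, we find the best guarantee, with its constant, in every loop-free maze with a hidden region. We also show that a loop prevents convergence. **(b)** For loop-free mazes and polygonal velocity sets in general position, including zonotopes, we find its exact order whenever some turn crosses a vertex of the velocity set. **(c)** In the loop-free setting of (a), we find the smallest uniform residual of accurate $C^1$ critics that obey the boundary condition on a band.

The lower bounds concern residuals and the guarantee built from them. They do not say that a trained critic must have large value error.

## 2 Background

**Mazes.** A *maze* $\mathcal S\subset\mathbb R^2=\mathbb C$ is a compact connected region bounded by finitely many disjoint simple polygons. Their closed edges are its *walls*. The maze is *loop-free* if it is simply connected.

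A feasible path stays in $\mathcal S$ and has velocity in a compact convex set $K$ with $0\in\operatorname{int}K$. Speed is *isotropic* if $K$ is the unit disc. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the gauge of $K$, and $h(p)=\max_{v\in K}\langle p,v\rangle$.

Fix a goal $g$ and a radius $r_0$ with $\bar B(g,2r_0)\subset\operatorname{int}\mathcal S$. Put $\mathcal B_g=\bar B(g,r_0)$. Let $d^*(s,s')$ be the minimum travel time and $d(s)=d^*(s,g)$.

**The reachability guarantee.** Let $\mathcal R_\tau(s)\subset\tau K$ be the set of displacements of feasible paths of duration $\tau$ from $s$. Put $\rho=\tau\max_{v\in K}|v|$ and

$$H_\tau(s,p)=\frac1\tau\max_{\delta\in\mathcal R_\tau(s)}\langle-p,\delta\rangle-1.\tag{1}$$

Call a continuous critic $f:\mathcal S\to[0,\infty)$ with $f(g)=0$ *admissible* with parameters $(\epsilon,L,\beta)$ if:

- $|f-d|\le\beta$ on $\mathcal B_g$;
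- $f$ extends with $L$-Lipschitz gradient to an open set containing all segments $[s,s+\delta]$ with $s\in\mathcal S\setminus\mathcal B_g$ and $\delta\in\mathcal R_\tau(s)$;
- $|H_\tau(s,\nabla f(s))|\le\epsilon$ on $\mathcal S\setminus\mathcal B_g$.

Write $\eta=\epsilon+L\rho^2/(2\tau)$, and suppose $\eta<1$ and $\{d\le\tau\}\subset\mathcal B_g$. Theorem B.4 of Yamada et al. (2026) states that an admissible critic satisfies

$$|f-d|\le\eta\,d+\beta\quad\text{on }\mathcal S.\tag{2}$$

Their proof starts from a consequence of Taylor's formula, which we also use:

$$(1-\eta)\tau\le f(s)-\min_{\delta\in\mathcal R_\tau(s)}f(s+\delta)\le(1+\eta)\tau,\qquad s\notin\mathcal B_g.\tag{3}$$

We study the best guarantee available at horizon $\tau$,

$$E(\tau)=\inf\{\eta+\beta:\ \text{some critic is admissible with parameters }(\epsilon,L,\beta)\}.\tag{4}$$

Requiring a quasimetric would not change $E$, since $f$ is the slice at $g$ of the quasimetric $(f(s)-f(s'))_+$.

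## 3 Going from Corners to Spirals

Throughout this section, speed is isotropic. One corner is enough to show the obstruction.

**Example.** Take the L-shaped maze $[-2,2]^2\setminus[-2,0)^2$ with $g=(-\sqrt3,1)$. An agent on the wall $\{0\}\times[-2,0)$ moves up to the origin and turns left by $\pi/3$. In the hidden region, $d(s)=2+|s|$.

Mollifying $d$ gives uniform error $\eta$ with $L=O(1/\eta)$. Near the origin, however, it averages unit gradients that point in different directions. The residual there stays of order one.

*What must a critic with small residual do instead?* Its descent direction cannot point appreciably into the wall. By smoothness, the descent path therefore passes the corner before it has turned. By (3), this path is also nearly shortest at every scale. Such a path can turn by only about $2\sqrt\eta$ radians each time its distance from the corner grows by a factor $e$.

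**Shadow angles.** In a loop-free maze, call a vertex $z$ *shadowing* if the Euclidean shortest path from $z$ to $g$ makes an angle $\pi+\Theta_z>\pi$ with one of the walls at $z$, measured inside $\mathcal S$. Let $\Theta=\max_z\Theta_z$, with $\Theta=0$ if no vertex is shadowing. Thus $\Theta=0$ exactly when the goal sees the whole maze.

**The cost of turning.** Suppose the maze is loop-free and $\Theta>0$. Every sequence of admissible critics with $\tau,\eta,\beta\to0$ satisfies

$$L\ \ge\ \exp\!\Big((1-o(1))\frac{\Theta}{2\sqrt\eta}\Big).\tag{5}$$

A critic built around a spiral attains this exponent, and

$$E(\tau)=(1+o(1))\,\frac{\Theta^2}{4\log^2(1/\tau)}.\tag{6}$$

In the example, $E(\tau)\sim\pi^2/(36\log^2(1/\tau))$. By comparison, $E(\tau)=O(\tau)$ if the goal sees the whole maze, and $E(\tau)$ stays bounded away from zero if the maze has a loop. Theorem B.6 proves all three cases.

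## 4 Zonotopes: One Power of the Error per Vertex

ReQRL represents reachable sets by zonotopes, which are polygons in the plane. Suppose now that the true velocity set $K$ is a polygon and the maze is loop-free.

At a shadowing vertex $z$, an agent arriving along the hidden wall turns through the angle $\Theta_z$. Let $j_z$ count the vertices of $K$ whose directions lie strictly inside this turn, and put $j=\max_zj_z$. We say $K$ is in *general position* if no Euclidean shortest path to $g$ leaves a shadowing vertex in the direction of a vertex of $K$.

Mixing velocities from one edge of $K$ wastes no time. The turn is therefore paid for only at vertices, each of which requires a ratio of scales of order $1/\eta$. In general position and for $j\ge1$, Theorem B.7 gives

$$E(\tau)\asymp\tau^{1/(j+1)}.\tag{7}$$

In the example, box actions $K=[-1,1]^2$ give $E(\tau)\asymp\sqrt\tau$. A regular $6n$-gon in general position gives $\tau^{1/(n+1)}$.

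## 5 From the Guarantee to the Boundary Constraint

The ReQRL objective uses a wall-free Hamiltonian in the interior and penalizes outward descent on a band along the walls. We examine these constraints for isotropic speed and exactly known geometry. Let $\Phi=\operatorname{dist}(\cdot,\partial\mathcal S)$, and let $\nu=-\nabla\Phi$ wherever this gradient exists. For a band of width $w$, the constraints are

$$\big||\nabla f|-1\big|\le\epsilon\ \text{ on }\operatorname{int}\mathcal S\setminus\mathcal B_g,\qquad\langle\nu,\nabla f\rangle\ge0\ \text{ where }0<\Phi<w.\tag{8}$$

Here curvature is unrestricted, but the band itself delays the turn. Suppose the maze is loop-free with $\Theta>0$. Among families of critics that are $C^1$ on $\operatorname{int}\mathcal S\setminus\mathcal B_g$ and converge uniformly to $d$ as $w\to0$, the smallest achievable residual is

$$\epsilon=(1+o(1))\,\frac{\Theta^2}{4\log^2(1/w)}.\tag{9}$$

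This is Theorem B.8. In particular, for small $w$ the members of such a family cannot satisfy both constraints exactly.

## 6 Related Work

**Residual guarantees.** The closest result is (2), due to Yamada et al. (2026), who present it as conditional and give no rate for (4). Liu (2026) derives error bounds from residuals of Lyapunov and Hamilton–Jacobi–Bellman equations. Oustry & Tacchi (2023) give polynomial approximation rates for minimum-time problems with a twice differentiable value. We study the smallest attainable residual when corners make the value singular.

**Smoothness and obstacles.** The wall condition goes back to Soner (1986), and Muchacho & Pokorny (2025) use it to learn geodesic distances. Abdelkader & Mount (2023) approximate boundary distance with Hessian $O(1/\varepsilon)$. Equation (5) shows how much more a two-sided constraint can cost than approximation alone. Topological obstructions to smooth navigation are classical (Koditschek & Rimon, 1990), and our statement about loops is a variant of them. The rates in loop-free mazes have no topological cause.

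**Rotation estimates.** Logarithmically slow rotation of near-isometries was discovered by John (1961). Freedman & He (1988) and Gutlyanskii & Martio (2001) study spirals as extremal examples for bi-Lipschitz maps. Lemma B.3 adapts this idea to a single curve. To our knowledge, the rates (6), (7) and (9) and the critics attaining them are new.

## 7 Conclusion

For a point agent in a loop-free planar maze, the strength of the smooth-critic guarantee is set by the worst corner. With isotropic speed, any hidden region reduces it from first order to an inverse squared logarithm. Polygonal velocity sets in general position give a power determined by the vertices crossed. For isotropic speed, a polynomial rate in such mazes requires different hypotheses on the critic or a different measure of residual.

## AI Use Disclosure

This paper, including its proofs, was written by an AI model. It has not been checked by a human referee or a proof assistant.

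# Appendix

## A Limitations and Future Work

The results are asymptotic. They assume a fixed goal, a planar polygonal maze and a state-independent velocity set. They concern uniform residuals of differentiable critics. The implemented ReQRL critic is only piecewise smooth and is trained with mean-square penalties, so our bounds do not conflict with its reported performance. We leave open polygons outside general position, other convex velocity sets, and higher dimensions.

## B Theoretical Analysis

Constants $C,c>0$ depend only on $\mathcal S,g,r_0,K$, and $\tau$ is sufficiently small. Any $x,x'\in\mathcal S$ are joined in $\mathcal S$ by a path of length at most $C|x-x'|$.

Call $v$ *safe at $s$* if $\langle v,\nu\rangle\le0$ for the outward normal $\nu$ of every wall containing $s$. Near a boundary point, $\mathcal S$ is a half-plane, or the union or intersection of two. Hence a short motion that satisfies this inequality for all nearby walls stays in $\mathcal S$.

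We use standard facts about Euclidean shortest paths (Lee & Preparata, 1984; Hershberger & Snoeyink, 1994). They are polygonal and turn only at vertices. In a loop-free maze they are unique, and locally shortest paths are shortest.

**Corner coordinates.** At a shadowing vertex $z$, apply an isometry to the maze, and its linear part to $K$, so that $z=0$ and $\mathcal S$ agrees on $B(0,3r_1)$ with

$$\Omega=\{re^{i\theta}:r\ge0,\ -\pi\le\theta\le\omega\},\qquad\Theta_z\le\omega<\pi.$$

We arrange that the shortest path leaves in direction $e^{i\Theta_z}$. The constant $r_1$ is small enough that this ball misses $\mathcal B_g$ and the corresponding balls at other vertices. Arguments in $\Omega$ are taken in $[-\pi,\omega]$.

The *back wall* is $\theta=-\pi$ and the *front wall* is $\theta=\omega$. The *shadow* is $\theta\le\Theta_z-\pi$, and the rest of $\Omega$ is *lit*. Directions with argument in $[0,\omega]$ satisfy the safety inequality for the front wall. The direction with argument $0$ satisfies it for both walls.

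We first record the local form of the true cost. The optimality of Euclidean shortest paths for convex gauges is classical, and we include the short argument.

**Lemma B.1 (Optimal directions).** *Let $\mathcal S$ be loop-free, and let $Z$ consist of $g$ and the shadowing vertices. For $x\notin Z$, let $V_0(x)\in\partial K$ point along the Euclidean shortest path to $g$. Then:*

1. *$V_0(x)$ is safe at $x$, and $V_0$ is locally Lipschitz with constant $C/\operatorname{dist}(x,Z)$.*
2. *$h(-\nabla d)=\langle-\nabla d,V_0\rangle=1$ almost everywhere.*
3. *In corner coordinates, $d(x)=d(0)+\|-x\|$ in the shadow, and $\arg V_0(x)=\Theta_z+O(|x|)$ in the lit sector.*

*Proof.* Shortest paths to $g$ turn only at shadowing vertices. Let $D(x)$ be the time needed to follow the shortest path from $x$. If $x_n\to x$, pass to a subsequence with a fixed list of turning points. The limit path is the unique shortest path from $x$. So $D$ is continuous, and $V_0$ is continuous off $Z$.

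Thus $V_0$ is a continuous selection from the finitely many maps $(z-x)/\|z-x\|$, $z\in Z$. This gives the Lipschitz bound. At a boundary point outside $Z$, the path makes an angle at most $\pi$ with each wall, which gives safety.

Likewise, $D$ is a continuous selection from the functions $\|z-x\|+D(z)$. Each decreases at rate at most one along feasible paths. Hence $D\le d$, so $D=d$, and part 2 follows.

In the shadow, the route through $0$ is locally shortest. In the lit sector that route can be shortened, so the selection there uses only $z\ne0$ and is uniformly Lipschitz near $0$. On the ray between the two regions, $\arg V_0=\Theta_z$. This proves part 3. ∎

The lower bounds follow a path that leaves the corner without having turned.

**Lemma B.2 (Descent from a corner).** *There is a constant $C_0$ with the following property. Let $f$ be admissible with $\eta\le1/8$, let $\tau\le t_0\le c$, and suppose*

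$$\Delta:=C_0(\tau+\eta t_0+Lt_0^2)\le t_0/4.$$

*In corner coordinates there is a feasible path $\gamma:[0,t_1]\to\bar B(0,r_1)$ with $\gamma(0)=0$, $\arg\gamma(t_0)\le0$, $|\gamma(t_1)|=r_1$ and $t_0<t_1\le C$, such that*

$$0\le t-\|\gamma(t)\|\le2\eta t+\Delta\qquad(t_0\le t\le t_1),\tag{10}$$

$$t_1-\big(d(0)-d(\gamma(t_1))\big)\le C(\eta+\beta)+\Delta.\tag{11}$$

*Proof.* From $s=(-\rho,0)$, no feasible path enters the open upper half-plane within time $\tau$. The residual bound at $s$ therefore gives a nonzero $v\in K$ in the closed lower half-plane with $\langle-\nabla f(s),v\rangle\ge1-\epsilon$.

Set $\gamma(t)=tv$ for $t\le t_0$. Since $L\rho\le C\eta$, Taylor's formula gives

$$f(0)-f(\gamma(t))\ge(1-\eta)t-C(\eta t_0+Lt_0^2)\tag{12}$$

at $t=t_0$. Continue with feasible paths of duration $\tau$ that attain the minimum in (3). Then (12) holds at each time $t_0+n\tau$, up to and including the step in which the path reaches radius $r_1$.

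For $x\in\mathcal S\cap B(0,2r_1)$, the segment $[0,x]$ is feasible. Applying (3) along it gives

$$f(0)-f(x)\le(1+\eta)(\|x\|+\tau).$$

Combine this with (12) and $\|\gamma(t)\|\le t$. This proves (10) at the times $t_0+n\tau$, and intermediate times add only $C\tau$.

By (10), $\|\gamma(t)\|\ge t/2$, so the path first reaches radius $r_1$ at a time $t_1\le C$. Finally, apply (2) to (12) at the end of that step, and use that $d$ is Lipschitz. This gives (11). ∎

For isotropic speed, (10) limits how quickly the path can turn.

**Lemma B.3 (Slow turning).** *Let $\gamma:[t_0,t_1]\to\mathbb R^2$ be 1-Lipschitz with $0\le t-|\gamma(t)|\le2\eta t+\Delta$. Assume $\eta\ge0$, $t_0,\Delta>0$ and $m:=1-2\eta-\Delta/t_0>0$. Then its polar angle $\theta$ satisfies*

$$m\int_{t_0}^{t_1}|\dot\theta|\,dt\le2\sqrt\eta\,\log\frac{t_1}{t_0}+\sqrt\eta+2\sqrt{\Delta/t_0}.$$

*Proof.* Put $r=|\gamma|\ge mt$ and $e=t-r$. Then $r^2\dot\theta^2\le1-\dot r^2\le2\dot e$. With $k(t)=2\sqrt\eta+\sqrt{\Delta/t}$, the arithmetic–geometric mean inequality gives

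$$m|\dot\theta|\le\frac{k}{2t}+\frac{\dot e}{tk}.$$

The first term integrates to at most $\sqrt\eta\log(t_1/t_0)+\sqrt{\Delta/t_0}$.

The weight $1/(tk)$ decreases, and $0\le e\le2\eta t+\Delta$. Integration by parts therefore gives

$$\int_{t_0}^{t_1}\frac{\dot e}{tk}\,dt\le\int_{t_0}^{t_1}\frac{2\eta}{tk}\,dt+\frac{2\eta t_0+\Delta}{t_0k(t_0)}\le\sqrt\eta\log\frac{t_1}{t_0}+\sqrt\eta+\sqrt{\Delta/t_0}.$$

Add the two estimates. ∎

For the upper bounds, it suffices to build a Lipschitz function whose nearby gradients share a good direction.

**Lemma B.4 (Smoothing).** *Let $\lambda\in[1/2,1]$ and $C\tau\le\sigma\le\zeta\le c$. Let $u\le0$ be Lipschitz on $\mathcal S$, with $u=-\frac{1+\lambda}2d$ on $\mathcal B_g$ and $h(\nabla u)\le1+\zeta$ a.e. Suppose each $s\in\mathcal S$ with $|s-g|\ge r_0/2$ has a safe $v\in K$ such that*

$$\langle\nabla u,v\rangle\ge\lambda-\zeta\quad\text{a.e. on }\mathcal S\cap B(s,\sigma).\tag{13}$$

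*Then some critic is admissible with $\epsilon\le\frac{1-\lambda}{1+\lambda}+C\zeta$, $L\le C/\sigma$ and $\beta\le C\sigma$.*

*Proof.* A partition of unity gives a smooth compactly supported field $n$ with $\langle n,\nu\rangle\le-2$ on every wall. Put $\sigma'=c\sigma$ and $\Psi(s)=s+\sigma'n(s)$. Then

$$B(\Psi(s),\sigma')\subset\mathcal S\cap B(s,\sigma/2)\qquad(s\in\mathcal S).$$

Extend $u$ to a $C$-Lipschitz function on the plane, mollify at radius $\sigma'$, and compose with $\Psi$. The result $\tilde u$ has $C/\sigma$-Lipschitz gradient. On $\mathcal S$ it satisfies $\tilde u\le0$ and $|\tilde u-u|\le C\sigma$. Moreover, $\nabla\tilde u(s)$ is within $C\sigma$ of an average of $\nabla u$ over $\mathcal S\cap B(s,\sigma/2)$.

Given $s\notin\mathcal B_g$, choose $s'\in\mathcal S$ lying on every wall that meets $\bar B(s,\rho)$. We can take $s$ itself, a nearest wall point, or a vertex. In each case $|s'-s|\le\sigma/2$, because $\sigma\ge C\tau$. The vector $v$ supplied at $s'$ then satisfies $\tau v\in\mathcal R_\tau(s)$. Since $h$ is convex,

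$$\lambda-C\zeta\le\langle\nabla\tilde u(s),v\rangle\le H_\tau(s,-\nabla\tilde u(s))+1\le h(\nabla\tilde u(s))\le1+C\zeta.$$

Take $f(s)=-\frac2{1+\lambda}\tilde u(s)\min(1,|s-g|/\sigma)$, with open set $\{|s-g|>r_0/2\}$. ∎

The next lemma is the main construction. It turns a corner at the fastest rate that Lemma B.3 allows. On $\Omega$, define $b(x)=-|x|$ in the shadow and $b(x)=\langle e^{i\Theta_z},x\rangle$ in the lit sector.

**Lemma B.5 (A spiral corner).** *Let $0<\kappa\le1$ and $a>0$. Put $\lambda=(1+\kappa^2)^{-1/2}$ and $A=ae^{\Theta_z/\kappa}$. There are a Lipschitz function $U$ on $\Omega$ and a map $\phi:\Omega\to[0,\Theta_z]$ such that, with $V=e^{i\phi}$:*

1. *$|\nabla U|\le1$, $\langle\nabla U,V\rangle=\lambda$ and $\arg\nabla U\in[0,\phi]$ almost everywhere.*
2. *$\phi=0$ on the back wall, and $|\phi(x)-\phi(x')|\le C\sqrt{|x-x'|/a}$.*
3. *$|U-\lambda b|\le CA$ and $|V-\nabla b|\le CA/|x|$.*

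*Proof.* We work on the translate $\Omega+a$, whose corner is the point $a$ of the real axis.

*The spiral.* For $\psi\in[0,\Theta_z]$, put

$$T_\psi=e^{i\psi},\qquad N_\psi=-ie^{i\psi},\qquad t(\psi)=ae^{\psi/\kappa},\qquad\gamma(\psi)=a+\int_0^\psi T_\xi\,t'(\xi)\,d\xi.$$

Let $\Gamma$ be this arc followed by the ray in direction $T_{\Theta_z}$. Extend $t$ along $\Gamma$ as $a$ plus arclength.

Set $W=t-\langle\gamma,T\rangle$ and $Y=\langle\gamma,N\rangle$. Since $T'=-N$ and $N'=T$, we have $W'=Y$ and $W''+W=t$, with $W(0)=W'(0)=0$. Hence

$$W(\psi)=\int_0^\psi\sin\xi\;t(\psi-\xi)\,d\xi,\qquad Y=a\sin\psi+W/\kappa.\tag{14}$$

In particular, $0\le W\le\kappa Y$.

We also have $Y\ge c\kappa\psi t$. For $\psi\le\kappa$ this follows from the term $a\sin\psi$. For $\psi>\kappa$, restrict the integral in (14) to $[0,\kappa]$. As $|\gamma|\le t$,

$$(\arg\gamma)'=t'Y/|\gamma|^2\ge c\psi.\tag{15}$$

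Along the final ray, the argument increases to $\Theta_z$. So every ray from the origin with argument in $[0,\Theta_z)$ meets $\Gamma$ exactly once.

The curve $(-\infty,a]\cup\Gamma$ turns left through the total angle $\Theta_z<\pi$. It bounds the convex region

$$Q=\{x:G_x(\psi)<0\text{ for all }\psi\in[0,\Theta_z]\},\qquad G_x(\psi)=\langle N_\psi,x\rangle-Y(\psi).$$

*Outside $Q$.* Define

$$\phi(x)=\max\{\psi:G_x(\psi)\ge0\},\qquad U(x)=\lambda\big(\langle T_{\phi(x)},x\rangle+W(\phi(x))\big).$$

If $\phi=\phi(x)<\Theta_z$, then $G_x(\phi)=0$ and $G_x'(\phi)\le0$. This means that $x=\gamma(\phi)-\ell T_\phi$ for some $\ell\ge0$, and then $U(x)=\lambda(t(\phi)-\ell)$.

For any point $x=\gamma(\phi)-\ell T_\phi$ with $\ell\ge0$, the equation $G_x''+G_x=-t'\le-a$ gives, for $\psi\ge\phi$,

$$G_x(\psi)=-\ell\sin(\psi-\phi)-\int_\phi^\psi\sin(\psi-\xi)\,t'(\xi)\,d\xi\le-a\big(1-\cos(\psi-\phi)\big).\tag{16}$$

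It follows that $\phi=0$ on the back wall. On $\Gamma$, the map $\phi$ is the tangent angle and $U=\lambda t$.

If $\phi(x')>\phi(x)$, then $G_x(\phi(x'))\ge-|x-x'|$. So (16) gives the Hölder bound in part 2 outside $Q$.

The $\psi$-derivative of $\langle T_\psi,x\rangle+W(\psi)$ is $-G_x(\psi)$. Away from $\Gamma$ and the two lines $G_x(0)=0$ and $G_x(\Theta_z)=0$, the map $\phi$ is either locally constant or a smooth solution of $G_x(\phi)=0$. In both cases $\nabla U=\lambda T_\phi$.

*Inside $Q$.* For $y\in\Gamma$ and $0<\mu<1$, set $U(\mu y)=\mu U(y)$ and $\phi(\mu y)=\phi(y)$. Where $\arg x\ge\Theta_z$, set $U=\lambda\langle T_{\Theta_z},x\rangle$ and $\phi=\Theta_z$.

In the first region, the gradient $q$ satisfies $\langle q,y\rangle=\lambda t$ and $\langle q,T_\phi\rangle=\lambda$. Therefore

$$q=\lambda\Big(T_\phi+\frac{W(\phi)}{Y(\phi)}N_\phi\Big),\qquad|q|\le\lambda\sqrt{1+\kappa^2}=1.$$

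This formula also holds over the final ray, and it shows that $U$ is continuous across $\arg x=\Theta_z$. The function $Y\sin\psi-W\cos\psi$ vanishes at $0$ and has derivative $t\sin\psi\ge0$. So $q$ has nonnegative second coordinate, and $\arg q\in[0,\phi]$.

The definitions inside and outside $Q$ agree on $\Gamma$. Thus $U$ is continuous on $\Omega+a$ and has bounded gradient off finitely many smooth curves. It is therefore Lipschitz, and part 1 holds.

On $Q\cap(\Omega+a)$ we have $|x|\ge ca$. There (15) gives

$$|\phi(x)-\phi(x')|^2\le C|\arg x-\arg x'|\le C|x-x'|/a.$$

For points on opposite sides of $\Gamma$, join them by a path of comparable length and split it where it crosses $\Gamma$. This proves part 2.

*Comparison with $b$.* We compare with $b(x-a)$ in three cases.

- If $x\in Q$ and $\phi<\Theta_z$, then $|x|\le A$, and part 3 is immediate.
- If $x\notin Q$ and $\phi<\Theta_z$, then $x-a$ is within $A$ of the shadow point $-\ell T_\phi$, where $b=-\ell$ and $\nabla b=T_\phi$. Part 3 follows because $b$ is Lipschitz and $\nabla b$ is a Lipschitz function of the argument.
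- If $\phi=\Theta_z$, then either $x\in Q$ lies in the upper half-plane, or $\langle N_{\Theta_z},x-a\rangle\ge Y(\Theta_z)-a\sin\Theta_z\ge0$. So $x-a$ lies in the closed lit sector, and $V=\nabla b$. Also $|U-\lambda\langle T_{\Theta_z},x\rangle|\le W(\Theta_z)\le2A$. ∎

We can now treat every maze with isotropic speed.

**Theorem B.6 (Best guarantee with isotropic speed).** *Let $K$ be the unit disc.*

1. *If $\mathcal S$ is loop-free and $\Theta=0$, then $E(\tau)=O(\tau)$.*
2. *If $\mathcal S$ is loop-free and $\Theta>0$, then $E(\tau)\sim\Theta^2/(4\log^2(1/\tau))$. Every sequence of admissible critics with $\tau,\eta,\beta\to0$ satisfies (5).*
3. *If $\mathcal S$ is not loop-free, then $\liminf_{\tau\to0}E(\tau)>0$.*

*Proof.* For part 1, take $f(s)=|s-g|$. It has $\epsilon=\beta=0$ and $L\le C$.

*Part 2, lower bound.* Take a vertex with $\Theta_z=\Theta$, and first suppose $L\ge1$. Put $t_0=\sqrt\eta/L$. Since $L\tau\le2\eta$, Lemma B.2 applies with $\Delta/t_0=O(\sqrt\eta)$.

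By (11) and $t_1\ge r_1$, every limit point $x$ of $\gamma(t_1)$ satisfies $d(0)-d(x)\ge|x|$. It therefore lies on the shortest path from $0$, so $\arg\gamma(t_1)\to\Theta$. Since $\arg\gamma(t_0)\le0$, Lemma B.3 gives

$$\Theta-o(1)\le2\sqrt\eta\,\log(CL/\sqrt\eta)=2\sqrt\eta\,\log L+o(1).$$

This is (5). For a general sequence, replacing $L$ by $\max(L,1)$ raises $\eta$ by at most $\tau/2$. The conclusion then forces $L\to\infty$, so the replacement is eventually unnecessary.

Finally, $L\le1/\tau$ gives $\eta\ge(1-o(1))\Theta^2/(4\log^2(1/\tau))$.

*Part 2, upper bound.* Choose

$$\alpha=\log^{-3}(1/\tau),\qquad\sigma=\tau/\alpha,\qquad a=\tau/\alpha^3,\qquad\kappa=\Theta/\log(\alpha^2/a).$$

Apply Lemma B.5 at each shadowing vertex. In each case $A\le\alpha^2$. Let $\chi_z$ be a cutoff with values in $[0,1]$, equal to one on $B(z,\alpha)$ and zero outside $B(z,2\alpha)$, with $|\nabla\chi_z|\le C/\alpha$. Define

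$$u=-\lambda d-\frac{1-\lambda}2\min(d,r_0)+\sum_z\chi_z(U_z-\lambda b_z).$$

Then $u\le0$, and $u=-\frac{1+\lambda}2d$ on $\mathcal B_g$.

Outside the balls $B(z,2\alpha)$, the gradient $\nabla u$ is $V_0$ times a factor in $[\lambda,1]$. On $B(z,3\alpha)$, Lemma B.1 gives $V_0=\nabla b_z+O(\alpha)$. Part 3 of Lemma B.5 then yields

$$\nabla u=\chi_z\nabla U_z+(1-\chi_z)\lambda V_0+O(\alpha).\tag{17}$$

It also yields $V_z=V_0+O(\alpha)$ where $\alpha/4\le|x-z|\le3\alpha$. In particular, $|\nabla u|\le1+C\alpha$ almost everywhere.

Choose $v=V_z(s)$ if $|s-z|\le\alpha/2$ for some shadowing vertex $z$, and $v=V_0(s)$ otherwise. This vector is safe at $s$. On $\mathcal S\cap B(s,\sigma)$, the chosen field varies by at most $C\sqrt{\sigma/a}$ or $C\sigma/\alpha$, respectively. Both quantities are $O(\alpha)$. So (13) holds with $\zeta=C\alpha$, and Lemma B.4 gives

$$\eta+\beta\le\frac{1-\lambda}{1+\lambda}+C\Big(\alpha+\frac\tau\sigma+\sigma\Big)=\frac{\kappa^2}4+O(\alpha).$$

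Since $\kappa\sim\Theta/\log(1/\tau)$, this matches the lower bound.

*Part 3.* Suppose $\tau,\eta,\beta\to0$ along a sequence. Then $f\to d$ uniformly by (2).

Fix an interior point $x\notin\mathcal B_g$ and a small $\ell>0$. Eventually $|\nabla f|\ge1-\epsilon$ on $\bar B(x,\ell)$. Follow gradient ascent for length $\ell$ and pass to the limit. This gives $x'$ with $|x'-x|\le\ell$ and $d(x')\ge d(x)+\ell$.

Thus every shortest path from $x$ remains shortest when preceded by $[x',x]$. All of them therefore have the same initial direction $V_0(x)$. The same holds trivially on $\mathcal B_g\setminus\{g\}$. Limits of shortest paths are shortest, so $V_0$ is continuous on $\operatorname{int}\mathcal S\setminus\{g\}$.

Suppose two shortest paths separate at a point $z$, which must be on the boundary. The set $D$ of initial directions of shortest paths from $z$ is finite and contains two directions $v\ne v'$. For small $r$, let $J_r\subset\operatorname{int}\mathcal S$ be the open circular arc about $z$ from $z+rv$ to $z+rv'$.

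Each point of $J_r$ makes an angle less than $\pi$, inside $\mathcal S$, with $v$ or $v'$. Its shortest paths therefore avoid $z$, and their first segments end at $g$ or at a vertex other than $z$. Taking limits gives $\sup_{J_r}\operatorname{dist}(V_0,D)\to0$ as $r\to0$.

By continuity, $V_0$ stays near a single element of $D$ on all of $J_r$. But it tends to $v$ and $v'$ at the two ends, because shortest paths from $z$ cannot turn at those points. This is a contradiction.

Shortest paths to $g$ are therefore unique, and so they depend continuously on the starting point. Moving along them contracts $\mathcal S$ to $g$, which makes $\mathcal S$ loop-free. ∎

For polygons, a bound at each vertex replaces Lemma B.3, and thresholding replaces the spiral.

**Theorem B.7 (Best guarantee with polygonal velocities).** *Let $\mathcal S$ be loop-free, let $K$ be a polygon in general position, and suppose $j\ge1$. Then, for all small $\tau$,*

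$$c\,\tau^{1/(j+1)}\le E(\tau)\le C\,\tau^{1/(j+1)}.$$

*Proof.* Use corner coordinates at a shadowing vertex $z$, and put $m=j_z$. Let $v_0\in\partial K$ have argument $\theta_0=0$. Let $v_1,\dots,v_m$ be the vertices of $K$ with arguments $0<\theta_1<\dots<\theta_m<\Theta_z$. Define $p_i$ by requiring $\langle p_i,\cdot\rangle=1$ on the edge leaving $v_i$ counterclockwise. Then $h(p_i)=\langle p_i,v_i\rangle=1$. For $i\ge1$, we also have $\langle p_{i-1},v_i\rangle=1$ and $\langle p_i,v_{i-1}\rangle<1$.

Shrink $r_1$ if necessary. By general position and Lemma B.1, $d(0)-d(x)$ equals $\langle p_m,x\rangle$ in the lit sector and $-\|-x\|$ in the shadow.

*Lower bound.* Choose $z$ with $m=j$, and fix a small constant $\delta>0$. We may assume $L\ge1$, at a cost of $O(\tau)$ in $\eta$. We may also assume $\eta+\beta\le\delta^2$. Lemma B.2 then applies with $t_0=\delta/L$ and $\Delta\le C\delta t_0$.

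The function $\|x\|-(d(0)-d(x))$ is positive on the compact arc $\{|x|=r_1,\ \arg x\le\theta_{j-1}\}$. Indeed, $d(0)-d(x)<0$ in the shadow, and the lit part of the arc misses the cone over the edge of $p_j$. At $x=\gamma(t_1)$, this function is at most $C\delta^2$ by (11). So $\arg\gamma(t_1)>\theta_{j-1}$ for small $\delta$.

For $0\le i<j$, let $t^{(i)}$ be the first time $t\ge t_0$ with $\arg\gamma(t)=\theta_i$. The functions $e_i(t)=t-\langle p_i,\gamma(t)\rangle$ are nondecreasing. They satisfy $e_i(t^{(i-1)})\ge c\,t^{(i-1)}$ for $1\le i\le j$, since $\langle p_i,v_{i-1}\rangle<1$. By (10) and (11),

$$c\,t^{(i-1)}\le e_i(t^{(i)})\le2\eta\,t^{(i)}+\Delta\qquad(1\le i<j),$$

$$c\,t^{(j-1)}\le e_j(t_1)\le C(\eta+\beta)+\Delta.$$

For small $\delta$, the terms $\Delta$ can be absorbed on the left. Chaining the inequalities gives $\delta/L=t_0\le C(\eta+\beta)^j$. Hence $\tau\le C\eta/L\le C(\eta+\beta)^{j+1}$.

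*Upper bound.* Put $\alpha=\tau^{1/(j+1)}$. At each shadowing vertex and for $1\le i\le m$, let $\Sigma_i=\{\arg x\le\theta_i-\pi\}$. Let $\xi_i$ equal $0$ on $\Sigma_i$ and $\langle p_i-p_{i-1},x\rangle$ elsewhere. These functions are Lipschitz, and

$$d(0)-d(x)=\langle p_0,x\rangle+\sum_{i=1}^m\xi_i(x).$$

For a large constant $M$, define

$$A_i=r_1(\alpha/M)^{m+1-i},\qquad k_i=(A_i-\alpha|x|)_+,\qquad\tilde\xi_i=\operatorname{sign}(\xi_i)\,(|\xi_i|-k_i)_+.$$

Obtain $u$ from $-d$ by replacing each $\xi_i$ with $\tilde\xi_i$. The change is $O(\alpha)$ and is supported within $r_1/M$ of the shadowing vertices. With $O_i=\{|\xi_i|>k_i\}$, we have almost everywhere near the vertex

$$\nabla u=p_0+\sum_{i=1}^m\mathbf 1_{O_i}(p_i-p_{i-1})+O(\alpha).$$

The set $O_i$ misses $\Sigma_i\cup B(0,cA_i)$. Up to a null set, its complement lies in $\Sigma_i\cup B(0,A_i/\alpha)$. For $i<m$, we have $A_i/\alpha=A_{i+1}/M$. So for large $M$, the set $O_{i+1}$ has distance at least $cA_{i+1}$ from $\Sigma_i\cup B(0,A_i/\alpha)$. Each $O_i$ also has distance at least $cA_i$ from the back wall.

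Take $\sigma=c\alpha^j$ with $c$ small. For $|s|\le r_1$, let $n$ be the largest index such that $O_n$ meets $B(s,\sigma)$, with $n=0$ if there is none.

If $n\ge1$, the separation above shows that every $O_i$ with $i<n$ covers almost all of $\mathcal S\cap B(s,\sigma)$. There $\nabla u$ is within $O(\alpha)$ of $p_{n-1}$ or $p_n$. If $n=0$, it equals $p_0$. In both cases,

$$h(\nabla u)\le1+C\alpha,\qquad\langle\nabla u,v_n\rangle\ge1-C\alpha.$$

The vector $v_n$ is safe at $s$, because $n=0$ on the back wall. At the remaining points, use $V_0(s)$ and Lemma B.1. Lemma B.4 with $\lambda=1$ now gives $\eta+\beta\le C(\alpha+\tau/\sigma)\le C\alpha$. ∎

Finally, we drop the curvature bound and impose the boundary condition on a band.

**Theorem B.8 (Best residual under a boundary band).** *Let $K$ be the unit disc, and let $\mathcal S$ be loop-free with $\Theta>0$. Suppose $f_w$ is $C^1$ on $\operatorname{int}\mathcal S\setminus\mathcal B_g$, satisfies (8) with residual $\epsilon_w$, and converges uniformly to $d$ as $w\to0$. Then*

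$$\liminf_{w\to0}\ \epsilon_w\log^2(1/w)\ge\Theta^2/4.$$

*For some such family, $\epsilon_w\log^2(1/w)\to\Theta^2/4$.*

*Proof.* *Lower bound.* It suffices to consider sequences with $\epsilon=\epsilon_w\to0$. Use corner coordinates at a vertex with $\Theta_z=\Theta$. By Peano's theorem, there is a solution of $\dot\gamma=-\nabla f_w/|\nabla f_w|$ starting at $x_0=(-w/2,-w/2)$.

Near the vertex, $\Phi$ is the distance to a convex wedge, so it is $C^1$ where it is positive. By (8), it does not decrease along $\gamma$ within the band. Hence $\Phi(\gamma)\ge w/2$ as long as $|\gamma|\le r_1$.

The gradient bounds give

$$(1-\epsilon)t\le f_w(x_0)-f_w(\gamma(t))\le(1+\epsilon)\,d^*(x_0,\gamma(t)).\tag{18}$$

Thus $|\gamma(t)|\ge(1-2\epsilon)t-w$, and the path reaches radius $r_1$ in bounded time. Since $f_w\to d$, its exit angle tends to $\Theta$, as in Theorem B.6.

By (18), every subsequential limit of $t\mapsto\gamma(wt)/w$ is a geodesic ray in $\Omega$ from $(-1/2,-1/2)$. It stays at distance at least $1/2$ from the walls, so it is straight and does not rise. Consequently, for each fixed $M>2$, we have $\arg\gamma(Mw)\le0$ for all small $w$.

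Shift time by $w$, and apply Lemma B.3 with $\eta=\epsilon$, $\Delta=2w$ and $t_0=(M+1)w$. This gives

$$(1-2/M)\,\Theta\le\liminf2\sqrt\epsilon\,\log(1/w)+2\sqrt{2/M}.$$

Let $M\to\infty$.

*Upper bound.* Take $u$ from the proof of Theorem B.6 with $\tau=w$, and let $\tilde u$ be its smoothing from Lemma B.4. Outside $\mathcal B_g$, we have $\lambda-C\alpha\le|\nabla\tilde u|\le1+C\alpha$.

Within distance $\sigma$ of a wall with normal $\nu$, we claim that $\langle\nabla u,\nu\rangle\le C\alpha$ almost everywhere. For the terms involving $V_0$, this follows from Lemma B.1. For the term $\nabla U_z$ in (17), use $\arg\nabla U_z\in[0,\phi]$, together with $\phi\le C\alpha$ near the back wall.

The same estimate holds for $\nabla\tilde u$ in the band, by averaging. Where the nearest boundary point is a vertex, the band normal is a bounded nonnegative combination of the two wall normals, so the estimate holds there too.

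Fix a smooth function $\psi$ with $\langle\nabla\psi,\nu\rangle\le-1$ on every wall. To obtain one, patch affine functions with a partition of unity that is locally constant near the vertices and has zero normal derivative on the walls. For a large constant $C'$, put

$$f_w=-\frac2{1+\lambda}\big(\tilde u+C'\alpha\psi\big).$$

This critic satisfies the band condition exactly and converges uniformly to $d$. Its residual is at most $\kappa^2/4+O(\alpha)$, which is $(1+o(1))\,\Theta^2/(4\log^2(1/w))$. ∎
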